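\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ox}{\bar{x}}

\title{A Short Proof of Convergence for Descent Algorithms under Polyak-\L ojasiewicz-Kurdyka Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Bento, Mordukhovich, Mota, and Nesterov on the global convergence of generic descent algorithms under the Polyak-\L ojasiewicz-Kurdyka (PLK) condition at one accumulation point. The proof uses a potential that depends only on the current objective value: a weighted sum of the desingularizing function and the reciprocal of its derivative. It treats both relative error conditions at once, and it needs neither an induction confining the iterates to a neighborhood nor a uniformization of the PLK property. The same estimates give finite termination and the convergence rates for all exponents. We also give a brief proof that lower exponents cannot occur at local minimizers of difference programs.
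\end{abstract}

\section{Introduction and Basic Definitions}

We consider descent algorithms for minimizing a proper lower semicontinuous (l.s.c.) function $f\colon\R^n\to\R\cup\{\infty\}$. The question is whether an iterative sequence that has an accumulation point must converge to it. The usual sufficient condition originates with Polyak \cite{polyak}, \L ojasiewicz \cite{loj}, and Kurdyka \cite{kurdyka}, and it was extended to nonsmooth functions by Bolte, Daniilidis, and Lewis \cite{bdl}. We follow the terminology of \cite{bmmn}.

A vector $v$ is a \emph{regular subgradient} of $f$ at $x\in\operatorname{dom}f$ if $f(u)\ge f(x)+\langle v,u-x\rangle+o(\|u-x\|)$ as $u\to x$. The \emph{limiting subdifferential} $\partial f(x)$ consists of all limits of regular subgradients at points $y\to x$ with $f(y)\to f(x)$. A diagonal argument shows that
\begin{equation}\label{closed}
y^k\to x,\quad f(y^k)\to f(x),\quad \partial f(y^k)\ni w^k\to0\qquad\Longrightarrow\qquad 0\in\partial f(x).
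\end{equation}
A point $x$ with $0\in\partial f(x)$ is called \emph{M-stationary}.

\begin{definition}[\bf PLK conditions]
The \emph{basic PLK condition} holds at $\ox\in\operatorname{dom}f$ if there are $\eta>0$, a neighborhood $U$ of $\ox$, and a continuous concave function $\varphi\colon[0,\eta]\to[0,\infty)$ such that $\varphi(0)=0$, $\varphi$ is $C^1$ with $\varphi'>0$ on $(0,\eta)$, and
\begin{equation}\label{plk}
\varphi'\big(f(x)-f(\ox)\big)\operatorname{dist}\big(0,\partial f(x)\big)\ge1\quad\text{whenever }x\in U\text{ and }0<f(x)-f(\ox)<\eta.
\end{equation}
It holds with \emph{exponent} $q\in[0,1)$ if one can take $\varphi(t)=Mt^{1-q}$ with $M>0$. The exponents $q\in(0,1/2)$ are called \emph{lower exponents}.
\end{definition}

The generic algorithms are described by the following properties of the iterates $\{x^k\}$, where $a,b>0$ are fixed and the first three properties refer to all $k$.
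\begin{itemize}
\item[$(\mathcal H1)$] \emph{Sufficient decrease}: $f(x^{k+1})+a\|x^{k+1}-x^k\|^2\le f(x^k)$.
\item[$(\mathcal H2)$] \emph{Relative error}: some $w\in\partial f(x^{k+1})$ satisfies $\|w\|\le b\|x^{k+1}-x^k\|$.
\item[$(\mathcal H3)$] \emph{Modified relative error}: some $w\in\partial f(x^{k})$ satisfies $\|w\|\le b\|x^{k+1}-x^k\|$.
\item[$(\mathcal H4)$] \emph{Continuity}: $x^{k_j}\to\ox\in\operatorname{dom}f$ and $f(x^{k_j})\to f(\ox)$ along a subsequence.
\end{itemize}

Attouch, Bolte, and Svaiter \cite[Theorem~2.9]{abs} proved convergence under $(\mathcal H2)$. Bento, Mordukhovich, Mota, and Nesterov \cite[Theorem~1]{bmmn} state the result for both error conditions. They cite \cite{abs} for $(\mathcal H2)$ and argue separately for $(\mathcal H3)$. Since \eqref{plk} is local, both proofs choose a suitable starting index and then show by induction, along with bounds on partial sums of step lengths, that the iterates never leave $U$.

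Bolte, Sabach, and Teboulle \cite{bst} avoid this induction by making \eqref{plk} uniform over the set of accumulation points. That requires a bounded sequence and the PLK condition at every accumulation point. The most concise treatment we know, and the closest to ours, is that of Lewis and Tian \cite[Theorems~5.4 and~6.5]{lt}. Under $(\mathcal H2)$, they bound each step by the decrease of
\begin{equation}\label{ltpot}
\frac ba\,\varphi\big(f(x^k)-f(\ox)\big)+\|x^k-x^{k-1}\|.
\end{equation}
They too need the PLK inequality along a whole tail of the sequence, and they obtain it from a global hypothesis or by uniformization.

Our idea is to replace the previous step length in \eqref{ltpot} by the lower bound that the PLK inequality predicts for it. This gives the potential
\[
\frac ba\,\varphi(r)+\frac1{b\,\varphi'(r)},\qquad r=f(x^k)-f(\ox).
\]
The new potential does not record where a subgradient was taken, so one computation covers $(\mathcal H2)$ and $(\mathcal H3)$. It is also \emph{monotone whether or not the iterate lies in $U$}, and this removes the need to confine the iterates.

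Section~\ref{sec:conv} proves the convergence theorem. Section~\ref{sec:rates} derives the rates, Section~\ref{sec:dc} treats difference programs, and Section~\ref{sec:end} concludes. We write $B(x,\rho)$ for the open ball with center $x$ and radius $\rho$, and we put
\[
r_k:=f(x^k)-f(\ox),\qquad d_k:=\|x^{k+1}-x^k\|,\qquad e_k:=\|x^k-\ox\|.
\]

\section{Global Convergence under Both Error Conditions}\label{sec:conv}

The following is \cite[Theorem~1]{bmmn}, with its standing assumption $(\mathcal H4)$ written out. The assumption made there that $f$ is bounded below is not needed.

\begin{theorem}[\bf global convergence under the basic PLK condition]\label{main}
Let $f$ be proper and l.s.c., and let $\{x^k\}$ satisfy $(\mathcal H1)$, $(\mathcal H4)$, and either $(\mathcal H2)$ or $(\mathcal H3)$. If the basic PLK condition holds at $\ox$, then $\sum_k\|x^{k+1}-x^k\|<\infty$, the sequence $\{x^k\}$ converges to $\ox$, and $0\in\partial f(\ox)$.
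\end{theorem}

\begin{proof}
By $(\mathcal H1)$ and $(\mathcal H4)$, we have $r_k\downarrow0$ and $d_k\to0$. Stationarity will thus follow from \eqref{closed} and the error condition once we know that $x^k\to\ox$. If some $r_k$ vanishes, the sequence is constant from then on, hence equal to $\ox$, and we are done. Otherwise, choose $\varepsilon>0$ with $B(\ox,2\varepsilon)\subset U$, and discard finitely many terms so that $0<r_k<\eta$ and $d_k<\varepsilon$ for all $k$. Since $\varphi$ is increasing and concave, the positive sequences
\[
m_k:=\frac1{b\,\varphi'(r_k)}\qquad\text{and}\qquad P_k:=\frac ba\,\varphi(r_k)+m_k
\]
are nonincreasing.

Suppose that $e_k<\varepsilon$. Then $x^k,x^{k+1}\in U$, and \eqref{plk} gives
\begin{equation}\label{lower}
d_k\ge m_{k+1}\ \text{ under }(\mathcal H2),\qquad d_k\ge m_k\ge m_{k+1}\ \text{ under }(\mathcal H3).
\end{equation}
Using the concavity of $\varphi$, and then $(\mathcal H1)$ and \eqref{lower}, we get
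\begin{equation}\label{step}
P_k-P_{k+1}\ \ge\ \frac{r_k-r_{k+1}}{a\,m_k}+m_k-m_{k+1}\ \ge\ \frac{d_k^2}{m_k}+m_k-d_k\ \ge\ d_k,
\end{equation}
where the last inequality is $(d_k-m_k)^2\ge0$.

It follows that the sequence
\[
\min\{e_k,\varepsilon\}+P_k
\]
is nonincreasing. Indeed, if $e_k<\varepsilon$, the first term grows by at most $d_k$, while the second drops by at least $d_k$. If $e_k\ge\varepsilon$, neither term can grow. As $\{P_k\}$ also converges, $\min\{e_k,\varepsilon\}$ has a limit, which is $0$ by $(\mathcal H4)$. Thus $x^k\to\ox$. Hence \eqref{step} holds for all large $k$, and summing it gives
\begin{equation}\label{tail}
e_k\le\sum_{j\ge k}d_j\le P_k<\infty\quad\text{for all large }k.\qedhere
\end{equation}
\end{proof}

\begin{remark}[\bf comparison with known proofs]\leavevmode
\begin{itemize}
\item[\bf(i)] The use of concavity and of the arithmetic-geometric mean inequality in \eqref{step} is standard \cite{abs,bst}, and the telescoping form follows \cite{lt}. Sums of $e_k$ and terms involving $\varphi(r_k)$ appear as starting conditions for the inductions in \cite{abs,bmmn}. What we add is the term $m_k$ and the truncation of $e_k$.
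\item[\bf(ii)] The quantity \eqref{ltpot} may increase outside $U$, because steps may lengthen there, whereas $P_k$ cannot. This is why the proof needs no specially chosen starting point, no induction on partial sums, and no compactness or Cauchy argument.
\end{itemize}
\end{remark}

\begin{remark}[\bf other versions]
The same proof allows the algorithm to switch between $(\mathcal H2)$ and $(\mathcal H3)$ from one step to the next. It also covers the \emph{symmetric} and \emph{strong} PLK conditions of \cite{bmmn}. In these, $\partial f$ is replaced throughout by $\partial f\cup(-\partial(-f))$ for $f$ continuous near $\ox$, or by the Clarke subdifferential for $f$ Lipschitz near $\ox$. The only property of the subdifferential that we used is \eqref{closed}, and it holds at $\ox$ in both cases.
\end{remark}

In Theorem~\ref{main}, as in the proof given in \cite{bmmn}, the PLK condition and $(\mathcal H4)$ refer to the same point $\ox$. This is necessary.

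\begin{example}[\bf the two conditions must hold at the same point]
Let $x^k:=(1+1/k)(\cos\ln k,\sin\ln k)$ for $k\ge1$. Then $d_k=O(1/k)$, and the accumulation points fill the unit circle. Put $f(x^k):=\sum_{j\ge k}d_j^2$. Let $f:=-1$ at one point $z$ of the circle, $f:=0$ on the rest of the circle, and $f:=\infty$ elsewhere. This function is l.s.c.\ and bounded below. Each $x^k$ is isolated in $\operatorname{dom}f$, so $\partial f(x^k)=\R^2$, and $(\mathcal H1)$--$(\mathcal H3)$ hold with $a=b=1$. Condition $(\mathcal H4)$ holds at every point of the circle except $z$, and the PLK condition holds vacuously at $z$ with $\eta=1/2$. Yet $\{x^k\}$ diverges.
\end{example}

\section{Convergence Rates under Exponent PLK Conditions}\label{sec:rates}

The estimates \eqref{lower} and \eqref{tail} also yield the rates in \cite[Theorems~2--4]{bmmn}, with no auxiliary lemmas on sequences. We say that $\{x^k\}$ \emph{terminates} if $x^k=\ox$ for all large $k$.

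\begin{theorem}[\bf convergence rates for values and iterates]\label{rates}
In the setting of Theorem~{\rm\ref{main}}, let $\varphi(t)=Mt^{1-q}$ with $q\in[0,1)$. Put $\mu:=1/(bM(1-q))$ and $c:=a\mu^2$.
\begin{itemize}
\item[\bf(i)] If $q=0$, or if $q<1/2$ and $(\mathcal H3)$ holds, then $\{x^k\}$ terminates.
\item[\bf(ii)] If $0<q<1/2$, then either $\{x^k\}$ terminates, or the values and the iterates converge superlinearly, with $r_{k+1}=O\big(r_k^{1/(2q)}\big)$ and $e_{k+1}=O\big(e_k^{1/(2q)}\big)$.
\item[\bf(iii)] If $q=1/2$, then $r_{k+1}\le r_k/(1+c)$ for large $k$, and $e_k=O\big((1+c)^{-k/2}\big)$.
\item[\bf(iv)] If $1/2<q<1$, then $r_k=O\big(k^{-\frac1{2q-1}}\big)$ and $e_k=O\big(k^{-\frac{1-q}{2q-1}}\big)$.
\end{itemize}
\end{theorem}

\begin{proof}
Assume that the sequence does not terminate, so that $r_k>0$ for all $k$, and let $k$ be large. Here $m_k=\mu r_k^q$. Thus \eqref{lower}, $(\mathcal H1)$, and \eqref{tail} give
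\begin{equation}\label{three}
d_k\ge\mu r_{k+1}^q,\qquad r_k-r_{k+1}\ge c\,r_{k+1}^{2q},\qquad e_k\le\frac{bM}a\,r_k^{1-q}+\mu r_k^q.
\end{equation}

To prove (i), note that $q=0$ would give $d_k\ge\mu$, although $d_k\to0$. Under $(\mathcal H3)$, we have $r_k\ge ad_k^2\ge am_k^2=c\,r_k^{2q}$ by \eqref{lower}. For $q<1/2$, this contradicts $r_k\to0$.

For (ii), let $\theta:=1/(2q)>1$. It follows from \eqref{three} and $(\mathcal H1)$ that
\[
r_{k+1}\le(r_k/c)^\theta\qquad\text{and}\qquad d_{k+1}\le(r_{k+1}/a)^{1/2}\le a^{-1/2}(d_k/\mu)^\theta.
\]
In particular, $d_{k+1}\le d_k/4$ for all large $k$. Therefore $e_{k+1}\le\frac43d_{k+1}\le\frac13d_k$, and $e_k\ge d_k-e_{k+1}\ge\frac23d_k$. Hence $e_{k+1}=O(d_k^\theta)=O(e_k^\theta)$.

Assertion (iii) is \eqref{three} with $q=1/2$.

For (iv), let $p:=2q-1$ and $t_k:=r_k^p\to0$. The second inequality in \eqref{three} reads $r_k\ge r_{k+1}(1+ct_{k+1})$, and so
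\[
\frac1{t_{k+1}}-\frac1{t_k}\ \ge\ \frac{1-(1+ct_{k+1})^{-p}}{t_{k+1}}\ \longrightarrow\ cp>0.
\]
Thus $t_k=O(1/k)$, which is the claim for $r_k$. Since $q>1-q$, the third inequality in \eqref{three} gives $e_k=O(r_k^{1-q})$, which is the claim for $e_k$.
\end{proof}

\begin{remark}[\bf comparison with known results]
These rates are known. Rates of this type go back to Attouch and Bolte \cite{ab} for the proximal method; see \cite{fgp,lt} for generic algorithms. Finite termination under $(\mathcal H3)$ appears in Frankel, Garrigos, and Peypouquet \cite{fgp}. The order $1/(2q)$ for the iterates, and the comparison of consecutive steps used to obtain it, are due to Qian and Pan \cite{qp}. The inconsistency result \cite[Theorem~5]{bmmn} follows from (i) by contraposition.
\end{remark}

\section{Lower Exponents in Difference Programs}\label{sec:dc}

The inconsistency theorem of \cite[Section~6]{bmmn} also has a brief proof. We apply the classical descent lemma argument for smooth functions (cf.\ \cite[Remark~2.21]{rb}) at points where the convex part is differentiable. Locally constant functions must be excluded, since they satisfy \eqref{plk} vacuously.

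\begin{theorem}[\bf no lower exponents at local minimizers]
Let $f=g-h$, where $h$ is convex and $g$ has a Lipschitz gradient near $\ox\in\operatorname{int}(\operatorname{dom}h)$. Suppose that $\ox$ is a local minimizer of $f$ and that $f$ is not constant on any neighborhood of $\ox$. Then the PLK condition at $\ox$ fails for every exponent $q<1/2$.
\end{theorem}

\begin{proof}
Work in an open ball around $\ox$ on which $\nabla g$ is $L$-Lipschitz, $h$ is finite, and $f\ge f(\ox)$. On this ball, $h$ is continuous and is differentiable on a dense set \cite[Theorems~10.1 and~25.5]{rock}. The points of the ball with $f>f(\ox)$ form an open set whose closure contains $\ox$. Hence there are points $x\to\ox$ at which $w:=\nabla f(x)$ exists and $r:=f(x)-f(\ox)>0$. Note that $w\in\partial f(x)$ and $r\to0$.

For such $x$ close to $\ox$ and any $u$ with $\|u\|=\sqrt r$, the descent lemma for $g$ and the convexity of $h$ give
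\[
0\le f(x+u)-f(\ox)\le r+\langle w,u\rangle+Lr/2.
\]
Minimizing over $u$ yields $\|w\|\le(1+L/2)\sqrt r$. The PLK condition with exponent $q$ would require $r^q\le M(1-q)\|w\|$, which is impossible for small $r$ when $q<1/2$.
\end{proof}

\section{Conclusions}\label{sec:end}

Global convergence under the PLK condition follows from the one-step estimate \eqref{step} and the convergence of two monotone sequences. The argument is the same for both error conditions, and its estimates also give the rates. It would be of interest to find comparable potentials for inertial and nonmonotone methods, where the objective values need not decrease.

\begin{thebibliography}{99}
\bibitem{ab} H. Attouch and J. Bolte, On the convergence of the proximal algorithm for nonsmooth functions involving analytic features, \emph{Math. Program.} 116 (2009), 5--16.

\bibitem{abs} H. Attouch, J. Bolte, and B. F. Svaiter, Convergence of descent methods for semi-algebraic and tame problems: proximal algorithms, forward-backward splitting, and regularized Gauss-Seidel methods, \emph{Math. Program.} 137 (2013), 91--129.

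\bibitem{bmmn} G. C. Bento, B. S. Mordukhovich, T. S. Mota, and Yu. Nesterov, Convergence of descent optimization algorithms under Polyak-\L ojasiewicz-Kurdyka conditions, arXiv:2407.00812.

\bibitem{bdl} J. Bolte, A. Daniilidis, and A. S. Lewis, The \L ojasiewicz inequality for nonsmooth subanalytic functions with applications to subgradient dynamical systems, \emph{SIAM J. Optim.} 17 (2007), 1205--1223.

\bibitem{bst} J. Bolte, S. Sabach, and M. Teboulle, Proximal alternating linearized minimization for nonconvex and nonsmooth problems, \emph{Math. Program.} 146 (2014), 459--494.

\bibitem{fgp} P. Frankel, G. Garrigos, and J. Peypouquet, Splitting methods with variable metric for Kurdyka-\L ojasiewicz functions and general convergence rates, \emph{J. Optim. Theory Appl.} 165 (2015), 874--900.

\bibitem{kurdyka} K. Kurdyka, On gradients of functions definable in o-minimal structures, \emph{Ann. Inst. Fourier} 48 (1998), 769--783.

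\bibitem{lt} A. S. Lewis and T. Tian, The complexity of first-order optimization methods from a metric perspective, arXiv:2305.03208.

\bibitem{loj} S. \L ojasiewicz, Une propri\'et\'e topologique des sous-ensembles analytiques r\'eels, in \emph{Les \'Equations aux D\'eriv\'ees Partielles}, CNRS, Paris, 1963, 87--89.

\bibitem{polyak} B. T. Polyak, Gradient methods for the minimisation of functionals, \emph{USSR Comput. Math. Math. Phys.} 3 (1963), 864--878.

\bibitem{qp} Y. Qian and S. Pan, A superlinear convergence framework for Kurdyka-\L ojasiewicz optimization, arXiv:2210.12449.

\bibitem{rb} Q. Rebjock and N. Boumal, Fast convergence to non-isolated minima: four equivalent conditions for $C^2$ functions, arXiv:2303.00096.

\bibitem{rock} R. T. Rockafellar, \emph{Convex Analysis}, Princeton University Press, 1970.
\end{thebibliography}

\end{document}
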